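# A difference-in-differences estimator by joint balancing, and the exact condition for beating the product rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect on the treated (ATT) in a difference-in-differences (DID) design whose propensity score and outcome models are locally misspecified, by amounts $\xi$ and $\delta$. Doubly robust estimators then have bias of order $\xi\delta$. Li and Matsushita (2025) state that the covariate balancing propensity score (CBPS) reduces it to $\xi^2\delta$. We show that neither CBPS nor any other estimator has this guarantee, and we determine when $\xi\delta$ can be improved. For arbitrary classes of misspecification directions and arbitrary covariate distributions, the answer depends on the sets that both classes shatter at once. We construct an estimator that (i) beats $\xi\delta$ uniformly whenever any estimator does, (ii) has the smallest remainder that this mutual dimension can guarantee, up to logarithms, and (iii) can be efficient even when neither direction can be learned.

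## 1 Introduction

DID methods compare the outcome changes of treated and untreated units. When parallel trends hold only given covariates, the comparison needs a propensity score, an outcome regression, or both. The augmented inverse probability weighting (AIPW) estimator of Sant'Anna and Zhao (2020) is consistent if either working model is right. If the models are wrong by amounts $\xi$ and $\delta$, its bias is of order $\xi\delta$. Building on Imai and Ratkovic (2014) and Fan et al. (2022), Li and Matsushita (2025, Theorem 4) state that CBPS improves this to $\xi^2\delta$.

Without information on the two errors, the product rate is minimax (Balakrishnan, Kennedy and Wasserman 2023; Jin and Syrgkanis 2024). Known improvements use smoothness (Robins et al. 2008) or a small outcome class (Hirshberg and Wager 2021). For general classes, Gu et al. (2026) reduce the effect of a learner's stochastic error to its square. Gu (2026) obtains that square plus the product of the approximation errors, and Hu and Simchi-Levi (2026) give the sharp rate for two learners in the partially linear model. These results measure how well each nuisance function can be approximated or learned separately.

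We show that the governing quantity belongs to the pair of classes, and can be small when both classes are unlearnable. Our contributions are as follows. First, we disprove the rate $\xi^2\delta$ for every estimator, even with fixed directions. Second, for any two classes of directions, we replace $\xi\delta$ by a remainder determined by their mutual fat-shattering dimension. Third, we prove that no bound in terms of this dimension is better, up to logarithms. Fourth, we show that $\xi\delta$ can be beaten uniformly if and only if this dimension is finite at all scales.

The mutual dimension is due to Hu and Peale (2023). They show that it governs multiaccuracy, that is, learning a member of one class well enough to match its correlations with all members of another. Kim et al. (2022) connect multiaccuracy with propensity weighting. Together these papers anticipate the sufficiency of a finite dimension for consistency. However, multiaccuracy with dimension $V$ generally costs at least $\sqrt{V/n}$, whereas our remainder is $V/n$ up to logarithms. To our knowledge, the second-order bound and the converse for treatment effects are new.

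**Organization of this paper:** Section 2 gives the setting and revisits CBPS. Section 3 constructs the estimator and states its properties. Section 4 works through examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Difference-in-differences

### 2.1 Setup

We observe $(Y_{i0},Y_{i1},D_i,X_i)$ for $i=1,\dots,n$, with $X_i\in\mathcal X\subset\mathbb R^d$. Treatment occurs only in period 1, so $Y_{i0}=Y_{i0}(0)$ and $Y_{i1}=Y_{i1}(D_i)$. The target is $\tau=E[Y_{i1}(1)-Y_{i1}(0)\mid D_i=1]$. Write $\Delta Y_i=Y_{i1}-Y_{i0}$ and

$$\pi(x)=\Pr(D_i=1\mid X_i=x),\qquad w(x)=\frac{\pi(x)}{1-\pi(x)},\qquad m(x)=E[\Delta Y_i\mid X_i=x,D_i=0].$$

**Assumption 1.** The observations are i.i.d.

**Assumption 2.** $E[Y_{i1}(0)-Y_{i0}(0)\mid X_i,D_i]$ does not depend on $D_i$.

**Assumption 3.** $E[D_i]>\varepsilon$ and $\pi(X_i)\le1-\varepsilon$, for a constant $\varepsilon>0$.

**Assumption 4.** For a known link $\Lambda$, magnitudes $\xi,\delta\in[0,1]$ and directions $u,r:\mathcal X\to[-1,1]$,

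$$\pi(x)=\Lambda(x'\beta^*)\exp\{\xi u(x)\},\qquad m(x)=x'\gamma^*+\delta r(x).\tag{2.1}$$

**Assumption 5.** $\Lambda:\mathbb R\to[0,1]$ is Lipschitz. A known constant $M\ge1/\varepsilon$ bounds $\sup_{x\in\mathcal X}\|x\|$, $\|\beta^*\|$, $\|\gamma^*\|$ and $E[\Delta Y_i^2\mid X_i,D_i]^{1/2}$.

Assumption 4 is that of Li and Matsushita (2025), with signs and constants normalized. For classes $\mathcal U,\mathcal R$ of directions, let $\mathcal P(\xi,\delta;\mathcal U,\mathcal R)$ be the set of laws satisfying Assumptions 1–5 with $u\in\mathcal U$ and $r\in\mathcal R$. The distribution of $X_i$ on $\mathcal X$ is unrestricted. The efficient influence function (Sant'Anna and Zhao 2020) is

$$\eta_i^e=\frac{\{D_i-(1-D_i)w(X_i)\}\{\Delta Y_i-m(X_i)\}-D_i\tau}{E[D_i]},\tag{2.2}$$

and $\bar\eta^e$ denotes its sample mean. Positive constants $c,C$ may change from line to line.

### 2.2 Existing DID estimators

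With the logistic link, the CBPS DID estimator is

$$\hat\tau^{CBPS}=\frac{\sum_i\{D_i-(1-D_i)e^{X_i'\hat\beta}\}\Delta Y_i}{\sum_iD_i},\qquad\text{where}\quad\sum_i\{D_i-(1-D_i)e^{X_i'\hat\beta}\}X_i=0 .$$

Theorem 4 of Li and Matsushita (2025) assumes that a certain vector, which simplifies to $E[u(X_i)X_i]$, is nonzero. It asserts that

$$\hat\tau^{CBPS}-\tau=\bar\eta^e+O_p(\xi^2\delta+\xi n^{-1/2}+\delta n^{-1/2}),\tag{2.3}$$

and gives the same expansion for AIPW with $\xi\delta$ in place of $\xi^2\delta$. The proof of (2.3) drops a factor $\Lambda(X_i'\beta^*)$ multiplying $u$. With that factor restored, the vector that the argument needs to be nonzero vanishes identically. The conclusion fails as well.

**Theorem 1.** Let $\Lambda$ be logistic, $\xi,\delta\to0$ and $\sqrt n\,\xi\delta\to\infty$. Consider designs in which the covariate law and the directions are fixed and $E[u(X_i)X_i]\ne0$.

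1. In one such design, $\hat\tau^{CBPS}-\tau=\{8/45+o_p(1)\}\xi\delta$.
2. For every estimator $\hat\tau$ and every positive sequence $c_n\to0$, there is such a design in which $\hat\tau-\tau$ is not $O_p(c_n\xi\delta)$.

Taking $c_n=\xi+(\sqrt n\xi\delta)^{-1}$ shows that no estimator satisfies (2.3) in general. Part 2 is in the spirit of Ritov and Bickel (1990). Any gain at a specified rate must therefore come from a restriction on the directions.

## 3 Joint balancing DID estimator

### 3.1 Mutual dimension

A class $\mathcal U$ *$s$-shatters* points $x_1,\dots,x_k$ if there are levels $z_1,\dots,z_k$ such that, for every $\sigma\in\{\pm1\}^k$, some $u\in\mathcal U$ has $\sigma_i\{u(x_i)-z_i\}\ge s$ for all $i$.

For $s,t\in(0,1]$, the *mutual dimension* $V(s,t)$ is the largest size, possibly infinite, of a set that is both $s$-shattered by $\mathcal U$ and $t$-shattered by $\mathcal R$. It is nonincreasing in each argument and never exceeds the dimension of either class. With $\sup\emptyset=0$, define

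$$\omega(k)=\sup\{st:V(s,t)>k\},\qquad
\Omega_n=\sup_{s,t}\Big(\xi s\wedge\sqrt{\tfrac{V(s,t)}n}\Big)\Big(\delta t\wedge\sqrt{\tfrac{V(s,t)}n}\Big).\tag{3.1}$$

A small mutual dimension does not give either class a small covering number. It gives a cover of another kind. Given $X_1,\dots,X_n$, an *$(s,t)$-certificate* assigns two closed subintervals of $[-1,1]$ to each unit. For each unit, either the first has length at most $4s$ or the second has length at most $4t$. The certificate *covers* $(u,r)$ if these intervals contain $u(X_i)$ and $r(X_i)$, respectively, for every $i$.

**Lemma 1.** Let $n\ge2$, $s,t\in[1/n,1]$, $k\ge1$ and $V(s,t)\le k$. There is a list of at most $\exp(Ck\log^2n)$ $(s,t)$-certificates such that every pair in $\mathcal U\times\mathcal R$ is covered by one of them.

A short description thus locates at least one of the two functions at every unit. Which one is located may depend on the unit and on the pair. The proof extends to two classes the counting argument of Alon et al. (2021) for partial concepts. The case of cliques against independent sets goes back to Yannakakis (1991).

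### 3.2 Joint balancing methodology

The estimator balances functions built from the certificates. Put

$$J=\lceil\log_2n\rceil,\qquad\lambda_j=(2^j\log^3n/n)^{1/2}\quad(0\le j\le J),$$

and let $\mathbb S$ be the set of powers of two in $[1/n,1]$.

**(i) Codes.** A *level-$j$ code* has two parts.

- A point $(\beta,\gamma,\xi',\delta')$ of a grid of mesh $n^{-2}$ in $[-M,M]^{2d}\times[0,1]^2$.
- For each $j'\le j$ and $s\in\mathbb S$, one certificate from the list of Lemma 1 for $(s,t,2^{j'})$. Here $t$ is the smallest element of $\mathbb S$ with $V(s,t)\le2^{j'}$. The entry is omitted if no such $t$ exists.

Intersecting these certificates gives intervals $U_i^j,R_i^j\subset[-1,1]$ for each unit. Codes with an empty intersection are discarded. Let $\varphi(p)=\min\{p/(1-p),M\}$ for $p<1$, and $\varphi(p)=M$ otherwise. Define $I_i^j$ and $H_i^j$ as the closed $1/n$-neighborhoods of

$$\{\varphi(\Lambda(X_i'\beta)e^{\xi'z}):z\in U_i^j\}\qquad\text{and}\qquad\{X_i'\gamma+\delta'z:z\in R_i^j\}.$$

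Denote their lengths by $a_i^j$ and $b_i^j$. A code determines codes at all lower levels, and the intervals shrink as the level increases.

**(ii) Balancing functions.** Let $\Pi$ denote Euclidean projection. For a candidate value $v=(v_1,v_2)$ of $(w(X_i),m(X_i))$ in $\mathcal B=[0,M]\times[-M,M]$, set

$$F_i^j(v)=\Pi_{I_i^j}(v_1)-v_1,\qquad G_i^j(v)=\Pi_{H_i^j}(v_2)-v_2 .$$

The *basic tests* of a level-$j$ code are the sequences, indexed by $i$,

$$F_i^j,\quad G_i^j,\quad 1\{b_i^{j-1}>\lambda_{j-1}\}(F_i^j-F_i^{j-1}),\quad 1\{a_i^{j-1}>\lambda_{j-1}\}(G_i^j-G_i^{j-1}).\tag{3.2}$$

The last two are used only for $j\ge1$. A *test* $h$ is a basic test multiplied by $\pm2^l$, for an integer $|l|\le2\log_2n$. Give the tests weights $p_h$ by spreading mass $1/(J+1)$ evenly over each level.

**(iii) Balancing equations.** Process the units in order, starting from $K_{q0}(h)=p_h$ for $q=1,2$. At unit $i$, define

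$$S_{qi}(v)=\sum_hK_{q,i-1}(h)\frac{h_i(v)}{1+4M^2h_i(v)^2}.$$

Let $(\hat w_i,\hat m_i)$ be the lexicographically first solution of

$$v=\Pi_{\mathcal B}\{v+(S_{1i}(v),S_{2i}(v))\}.\tag{3.3}$$

A solution exists by Brouwer's theorem. Write $\hat h_i=h_i(\hat w_i,\hat m_i)$, form the residuals

$$e_{1i}=D_i-(1-D_i)\hat w_i,\qquad e_{2i}=(1-D_i)(\Delta Y_i-\hat m_i),$$

and update

$$K_{qi}(h)=K_{q,i-1}(h)\frac{1+\hat h_ie_{qi}+\hat h_i^2e_{qi}^2}{1+4M^2\hat h_i^2}.\tag{3.4}$$

Tests that show imbalance gain weight, and (3.3) prevents the total weight from growing in expectation. This is the defensive forecasting principle of Vovk, Takemura and Shafer (2005). The quadratic factor, as in Catoni (2012), lets us work with two moments.

The joint balancing (JB) estimator is

$$\hat\tau^{JB}=\frac{\sum_i\{D_i-(1-D_i)\hat w_i\}(\Delta Y_i-\hat m_i)}{\sum_iD_i}.\tag{3.5}$$

It uses $\mathcal U,\mathcal R,\Lambda$ and $M$, but not $\xi$, $\delta$ or the covariate law. We assume that the lists in Lemma 1 can be chosen measurably in $X_1,\dots,X_n$. This is automatic for countable classes and for the specific classes used below.

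### 3.3 Convergence rate under local misspecification

The next theorem is our main result.

**Theorem 2.** Let $\mathcal U,\mathcal R$ be any classes and let $\xi,\delta\in[0,1]$. All four may depend on $n$. Uniformly over $\mathcal P(\xi,\delta;\mathcal U,\mathcal R)$,

$$\hat\tau^{JB}-\tau=\bar\eta^e+O_p(\rho_n+\xi n^{-1/2}+\delta n^{-1/2}),\tag{3.6}$$

where

$$\rho_n=\min\Big\{(\Omega_n+n^{-1})\log^4n,\ \ \inf_{k\ge1}\Big[\xi\delta\,\omega(k)+\frac{k\log^3n}n\Big]\Big\}.\tag{3.7}$$

The implied constants depend only on $d,\varepsilon,M$ and $\Lambda$.

Since $\omega\le1$, we always have $\rho_n\le\xi\delta+\log^3n/n$. The AIPW guarantee is therefore retained, up to the last term, with no restriction on the directions. If the mutual dimension is at most $k$ at every scale, then $\rho_n\le k\log^3n/n$ and the product disappears. If $\xi,\delta\to0$ and $\sqrt n\rho_n\to0$, the estimator is asymptotically linear with the efficient influence function.

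One may also supply up to $n$ candidate pairs of classes and add the index of the pair to each code. This adds only $\log n$ to the log-cardinalities in the proof, so (3.6) then holds for the best pair containing $(u,r)$.

For fixed directions about which nothing is known, the method gains all that Theorem 1 allows.

**Corollary 1.** Fix the covariate law and any measurable directions $u,r$. Let $\mathcal R$ contain all measurable directions. Let $\mathcal U$ contain the directions that are constant on the cells of a dyadic partition with at most $\log n$ cells and mesh tending to zero. Under Assumptions 1–5, if $(\xi\wedge\delta)\sqrt n/\log^2n\to\infty$, then

$$\hat\tau^{JB}-\tau=\bar\eta^e+o_p(\xi\delta).$$

### 3.4 Optimality

In this subsection $\Lambda(0)=1/2$, $\varepsilon\le1/8$ and $0<\xi,\delta\le1/2$. Estimators may use the classes and the values of $\xi$ and $\delta$.

**Theorem 3.** There are constants $c,C>0$ such that the following hold for all large $n$.

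1. For every pair of classes with $\xi\delta\,\omega(n^3)\ge n^{-1/2}$,
$$\inf_{\hat\tau}\sup_{P\in\mathcal P(\xi,\delta;\mathcal U,\mathcal R)}P\{|\hat\tau-\tau|\ge c\,\xi\delta\,\omega(n^3)\}\ge\tfrac14 .$$
2. Let $\mathcal X$ be infinite. Let $V:(0,1]^2\to\{0,1,\dots,\infty\}$ be any function nonincreasing in each argument, and define $\Omega_n$ by (3.1). If $\Omega_n\ge C(\xi+\delta)n^{-1/2}$, there are classes with mutual dimension at most $V$ at every pair of scales such that
$$\inf_{\hat\tau}\sup_{P\in\mathcal P(\xi,\delta;\mathcal U,\mathcal R)}P\{|\hat\tau-\tau-\bar\eta^e|\ge c\,\Omega_n\}\ge\tfrac14 .$$

Part 2 shows that, apart from logarithms and the terms $(\xi+\delta)n^{-1/2}+n^{-1}$, Theorem 2 is the best bound available from the mutual dimension. Part 1 applies to each individual pair of classes and leads to a characterization.

**Theorem 4.** Fix $\mathcal U,\mathcal R$, and let $\sqrt n\,\xi\delta\to\infty$.

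1. Some estimator has error $o_p(\xi\delta)$ uniformly over $\mathcal P(\xi,\delta;\mathcal U,\mathcal R)$ if and only if $V(s,t)<\infty$ for all $s,t$.
2. Suppose $\xi\delta=n^{-\kappa}$ with $0<\kappa<1/2$. Some estimator has uniform error $O_p(\xi\delta n^{-\kappa'})$ for some $\kappa'>0$ if and only if $V(s,t)\le C(st)^{-p}$ for some $C,p>0$.

In both cases $\hat\tau^{JB}$ is such an estimator whenever one exists.

## 4 Examples

### 4.1 Two unlearnable directions

Let the directions depend on two covariates $(x_1,x_2)$ ranging over a square. Let $\mathcal U$ contain the directions nondecreasing in both. Let $\mathcal R$ contain those nondecreasing in $x_1$ and nonincreasing in $x_2$.

A member of $\mathcal U$ is arbitrary along a decreasing segment, and a member of $\mathcal R$ is arbitrary along an increasing one. Each class therefore has infinite dimension at every scale. If the covariates are spread continuously over two such segments, neither direction can be learned uniformly in $L^2$.

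Now take a mutually shattered set, ordered coordinatewise. Along a chain, the levels that witness shattering by $\mathcal U$ must increase by at least $2s$ at each step within $[-1+s,1-s]$. So chains have at most $1/s$ points. An antichain is a chain for the order defining $\mathcal R$, so it has at most $1/t$ points. Dilworth's theorem gives $V(s,t)\le1/(st)$. Hence $\omega(k)\le1/k$ and

$$\rho_n\le C\Big(\sqrt{\frac{\xi\delta\log^3n}n}+\frac{\log^3n}n\Big).$$

As $\xi,\delta\to0$, the JB estimator is thus efficient, uniformly over covariate laws, once $\xi\delta\log^3n\to0$. The product bound requires $\xi\delta\sqrt n\to0$.

### 4.2 Polynomial mutual dimension

Suppose $V(s,t)\le C(st)^{-p}$. Taking $k=\xi^{-p}$ in (3.7) gives $\rho_n=O(\xi^2\delta)$ whenever $n\xi^{p+2}\delta\ge\log^3n$. Under these conditions the JB estimator does satisfy expansion (2.3).

Suppose instead that $V(s,s)\le Cs^{-p}$ with $p<2$. Writing $z=s\wedge t$ in (3.1),

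$$\Omega_n\le C\sup_{z>0}\min\{z^{1-p/2}n^{-1/2},\,z^{-p}n^{-1}\}=Cn^{-2/(2+p)}.$$

Thus $\rho_n=o(n^{-1/2})$. The estimator is root-$n$ consistent for all $\xi,\delta\le1$, and it is efficient however slowly they vanish. A Donsker-type growth condition is needed only for the mutual dimension.

The exponent 2 cannot be increased. For $p>2$ and $V(s,t)=\lceil(s\wedge t)^{-p}\rceil$, the choice $(s,t)=(n^{-1/p},1)$ gives $\Omega_n\ge\xi\delta n^{-1/p}$. By Theorem 3, no such guarantee is then possible for slowly vanishing $\xi,\delta$.

### 4.3 Approximately simple directions

Let $\mathcal U$ and $\mathcal R$ lie within uniform distances $e_u$ and $e_r$ of classes of pseudo-dimension at most $k$. Then $V(s,t)\le k$ as soon as $s>e_u$ or $t>e_r$. Therefore

$$\rho_n\le(\xi e_u)(\delta e_r)+k\log^3n/n.$$

This special case has the form of the rate in Gu (2026), who allows approximation in $L^2$.

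## 5 Conclusion

Balancing the regressors of the working models does not remove the product bias. That bias can be reduced uniformly exactly when, at every pair of scales, the two classes of directions shatter only bounded common sets. The JB estimator turns the size of those sets into a remainder bound that is sharp up to logarithms.

Two limitations remain. The construction uses exponentially many tests, so it establishes statistical attainability and is not a practical algorithm. Also, the sharpness of $\Omega_n$ concerns the worst pair of classes with a given mutual dimension. Particular pairs, such as Hölder classes, can admit faster rates (Robins et al. 2008).

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44.

Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.

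Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques* 48.

Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y. and Yang, X. (2022). Optimal covariate balancing conditions in propensity score estimation. *Journal of Business & Economic Statistics* 41.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

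Hu, L. and Peale, C. (2023). Comparative learning: a sample complexity theory for two hypothesis classes. *ITCS*.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. *Journal of the Royal Statistical Society B* 76.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS* 119.

Li, J. and Matsushita, Y. (2025). A difference-in-differences estimator by covariate balancing propensity score. arXiv:2508.02097.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

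Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Sant'Anna, P. H. C. and Zhao, J. (2020). Doubly robust difference-in-differences estimators. *Journal of Econometrics* 219.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.

## A Mathematical appendix

### A1. Conventions

Throughout, $n$ is large. We write $\pi_i,w_i,m_i$ for values at $X_i$, and put

$$f_i=w_i-\hat w_i,\qquad g_i=m_i-\hat m_i.$$

For vectors $x,y\in\mathbb R^n$, let

$$\|x\|^2=\frac1n\sum_ix_i^2,\qquad\langle x,y\rangle=\frac1n\sum_i(1-\pi_i)x_iy_i.$$

Then $\langle x,x\rangle\ge\varepsilon\|x\|^2$ and $|\langle x,y\rangle|\le\|x\|\|y\|$. The expectation $E_{i-1}$ conditions on all covariates and on the data of units $1,\dots,i-1$. These determine $(\hat w_i,\hat m_i)$.

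The lower bounds compare mixtures over random signs, as in Robins et al. (2009). In all constructions $\beta^*=\gamma^*=0$ and $Y_{i0}=0$, and $Y_{i1}(0)$ is independent of $D_i$ given $X_i$. Except in Theorem 1, part 1, we take $Y_{i1}(1)=0$ and $Y_{i1}(0)\in\{\pm1\}$ with conditional mean $m(X_i)$. Then

$$\tau=-E[\pi(X_i)m(X_i)]/E[\pi(X_i)].\tag{A.1}$$

### A2. Proof of Theorem 1

*Part 1.* Let $X=(1,T)'$ with $T$ uniform on $[-1,1]$, and let $u=r=T^2$. Let both period-1 potential outcomes equal $\delta T^2$ plus an independent standard normal error. Then $\tau=0$ and $E[uX]=(1/3,0)'$.

Put $p=E[D]$. Since $\pi$ is even in $T$, the population balancing equation is solved by $\beta_0=(\log\{p/(1-p)\},0)'$. The sample equation is the first-order condition of the convex function

$$\beta\mapsto n^{-1}\sum_i\{(1-D_i)e^{X_i'\beta}-D_iX_i'\beta\}.$$

Its gradient at $\beta_0$ is $O_p(n^{-1/2})$. With probability tending to one, its Hessian is uniformly positive definite near $\beta_0$. Hence $\hat\beta-\beta_0=O_p(n^{-1/2})$, and

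$$\hat\tau^{CBPS}=\frac{\delta\operatorname{Cov}(\tfrac12e^{\xi T^2},T^2)}{p(1-p)}+O_p(n^{-1/2})=\{2\operatorname{Var}(T^2)+o_p(1)\}\xi\delta.$$

Finally, $\operatorname{Var}(T^2)=4/45$.

*Part 2.* Let $X=(1,T)'$ with $T$ uniform on $[0,1]$. Choose increasing sample sizes $n_l$ with $l\,c_{n_l}\le2^{-l-3}$ and $\xi_{n_l}\le1/2$. For each $l\ge1$, divide the block $(2^{-l},2^{-l+1}]$ into $n_l^3$ equal cells. Let $\chi$ equal $+1$ on one half of each cell and $-1$ on the other, with independent fair orientations. Draw independent fair signs $\sigma_l$, and on block $l$ set

$$u=\frac{1+\chi}2,\qquad r=\frac{\sigma_l\chi}{8(1-\frac12e^{\xi_{n_l}u})}.$$

Each realization gives fixed directions bounded by one, with $E[u]=1/2$.

Consider $n=n_l$. On block $l$,

$$\Pr(D=0,\Delta Y=y\mid X)=\tfrac12(1-\pi)+\tfrac1{16}y\delta\sigma_l\chi .$$

The last term averages to zero over the orientation. So if no cell of this block holds two observations, the mixture likelihood does not depend on $\sigma_l$. The exceptional event has probability at most $1/n_l$.

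By (A.1), $\tau$ does not depend on the orientations. The two values of $w$ differ by $2(e^\xi-1)/(2-e^\xi)\ge2\xi$, so reversing $\sigma_l$ changes $\tau$ by at least $2^{-l-2}\xi\delta$. Consequently the prior average of

$$P_{n_l}\{|\hat\tau-\tau|\ge l\,c_{n_l}\xi\delta\}$$

is at least $(1-1/n_l)/2$. By the reverse Fatou lemma, some realization makes the limit superior of these probabilities at least $1/2$. ∎

### A3. Proof of Lemma 1

A *$u$-cut* is a pair $(i,z)$ with $z\in2s\mathbb Z\cap[-1,1]$. It has a low constraint $u(X_i)\le z-s$ and a high constraint $u(X_i)\ge z+s$. Define $r$-cuts in the same way, with $t$. There are at most $4n(n+1)$ constraints.

A *pattern* is a set of units with one $u$-cut and one $r$-cut at each. A pair of subclasses $(\mathcal U',\mathcal R')$ *shatters* the pattern if $\mathcal U'$ realizes every low/high choice on its $u$-cuts and $\mathcal R'$ does so on its $r$-cuts. The empty pattern is shattered exactly when both subclasses are nonempty.

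Let $N(\mathcal U',\mathcal R')$ count the shattered patterns. The units of a shattered pattern have distinct covariate values, so there are at most $k$ of them. Hence

$$N(\mathcal U,\mathcal R)\le\{1+n(n+1)^2\}^k.$$

Call a constraint *rare* for $(\mathcal U',\mathcal R')$ if imposing it on the relevant subclass leaves at most $\frac34N(\mathcal U',\mathcal R')$ shattered patterns.

*Claim.* For any $u$-cut $(i,z)$ and $r$-cut $(i,z')$ at the same unit, one of the four constraints is rare.

Imposing each constraint separately gives four restricted pairs. Let $\mathcal A$ be the set of patterns shattered by all four. No pattern in $\mathcal A$ contains unit $i$, since its $u$-cut there would have to lie both below and above $z$.

Append unit $i$, with cuts $z,z'$, to each pattern in $\mathcal A$. This gives $|\mathcal A|$ distinct patterns shattered by $(\mathcal U',\mathcal R')$ and by none of the restricted pairs. Writing $N=N(\mathcal U',\mathcal R')$, the four restricted counts therefore sum to at most

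$$4|\mathcal A|+3(N-2|\mathcal A|)\le3N.$$

This proves the claim.

Now fix $(u,r)$ and start from $(\mathcal U,\mathcal R)$. As long as $(u,r)$ satisfies a constraint that is rare for the current pair, impose that constraint. The current pair always contains $(u,r)$, so $N\ge1$ throughout. The process therefore stops within $Ck\log n$ steps. As $(u,r)$ varies, at most $\exp(Ck\log^2n)$ terminal pairs arise.

For a terminal pair and a unit $i$, take the values in $[-1,1]$ that violate every rare $u$-constraint at $i$, and form their closed convex hull. Do the same for $r$. These intervals depend only on the terminal pair. By the stopping rule, they contain $u(X_i)$ and $r(X_i)$.

If the first interval is longer than $4s$, two admissible values lie on the low and high sides of some $u$-cut. Neither constraint of that cut is then rare. If the second interval were also longer than $4t$, some $r$-cut at $i$ would have the same property, contradicting the claim. So the intervals form a certificate. ∎

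### A4. The balance inequality

**Lemma 2.** Given the covariates, with probability at least $1-4/n$, every basic test $h$ of every level $j$ satisfies

$$|\langle f,\hat h\rangle|+|\langle g,\hat h\rangle|\le C\lambda_j(\|\hat h\|+n^{-1}).\tag{A.2}$$

*Proof.* Put $\bar e_{qi}=E_{i-1}e_{qi}$. Then

$$\bar e_{1i}=(1-\pi_i)f_i,\qquad\bar e_{2i}=(1-\pi_i)g_i,\qquad E_{i-1}e_{qi}^2\le4M^2.$$

Projection on $\mathcal B$ acts coordinatewise, and $(w_i,m_i)\in\mathcal B$. So (3.3) gives $S_{qi}(\hat w_i,\hat m_i)\bar e_{qi}\le0$ for each $q$. By (3.4),

$$E_{i-1}\sum_hK_{qi}(h)\le\sum_hK_{q,i-1}(h)+S_{qi}(\hat w_i,\hat m_i)\bar e_{qi}\le\sum_hK_{q,i-1}(h).$$

Thus $\sum_hK_{qn}(h)$ has mean at most one. Next define

$$K'_{qn}(h)=p_h\prod_i\frac{1+4M^2\hat h_i^2}{1+\hat h_ie_{qi}+\hat h_i^2e_{qi}^2}\exp(\hat h_i\bar e_{qi}-8M^2\hat h_i^2).$$

We have $(1+y+y^2)^{-1}\le1-y+y^2$ and $1+y\le e^y$ for all real $y$. Hence each factor has conditional mean at most one, and $\sum_hK'_{qn}(h)$ also has mean at most one.

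By Markov's inequality, all four sums are at most $n$ with probability at least $1-4/n$. On this event, multiplying $K_{qn}(h)$ by $K'_{qn}(h)$ gives, for every test,

$$\sum_i\hat h_i\bar e_{qi}\le8M^2\sum_i\hat h_i^2+2\log(n/p_h).$$

By Lemma 1, the logarithm of the number of level-$j$ codes is at most

$$C\log n+C|\mathbb S|\sum_{j'\le j}2^{j'}\log^2n\le Cn\lambda_j^2.$$

The same bound holds for $\log(n/p_h)$. For a basic test, the left side of (A.2) is therefore at most $C(2^l\|\hat h\|^2+2^{-l}\lambda_j^2)$ for every permitted $l$.

Choose $2^l$ within a factor two of $\lambda_j/(\|\hat h\|+n^{-1})$. This choice is permitted because basic tests are uniformly bounded and $n^{-1/2}\le\lambda_j\le(2\log^3n)^{1/2}$. ∎

### A5. Proof of Theorem 2

*Step 1: the correct code.* Choose a level-$J$ code whose certificates all cover $(u,r)$ and whose grid point is nearest to $(\beta^*,\gamma^*,\xi,\delta)$. Since $\Lambda$ and $\varphi$ are Lipschitz, $w_i\in I_i^j$ and $m_i\in H_i^j$ for all $i,j$. If $U_i^j$ and $R_i^j$ have lengths $\alpha$ and $\alpha'$, then

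$$a_i^j\le C(\xi\alpha+n^{-1}),\qquad b_i^j\le C(\delta\alpha'+n^{-1}).\tag{A.3}$$

Suppose $\alpha,\alpha'>8/n$. Let $s,t$ be the largest elements of $\mathbb S$ with $4s<\alpha$ and $4t<\alpha'$. Then $\alpha\le8s$ and $\alpha'\le8t$. Moreover $V(s,t)>2^j$. Otherwise the code would contain an $(s,t')$-certificate with $t'\le t$, forcing $\alpha\le4s$ or $\alpha'\le4t$.

If instead $\alpha\wedge\alpha'\le8/n$, then $a_i^jb_i^j\le C/n$. In both cases, (3.1) gives

$$a_i^jb_i^j\le C\{\xi\delta\,\omega(2^j)+n^{-1}\},\tag{A.4}$$

$$(a_i^j\wedge\lambda_j)(b_i^j\wedge\lambda_j)\le W:=C_0(\Omega_n+n^{-1})\log^3n,\tag{A.5}$$

for a constant $C_0\ge1$.

*Step 2: a single level.* Work on the event of Lemma 2. Let $f_i^j,g_i^j$ be the values of $F_i^j,G_i^j$ at $(\hat w_i,\hat m_i)$ for the correct code. The intervals are nested and contain the truth, so

$$f_if_i^j\ge(f_i^j)^2,\qquad|f_i-f_i^j|\le a_i^j,\qquad|f_i^{j+1}-f_i^j|\le a_i^j.$$

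The same holds for $g$, with $b_i^j$. By (A.2),

$$\varepsilon\|f^j\|^2\le\langle f,f^j\rangle\le C\lambda_j(\|f^j\|+n^{-1}),$$

and similarly for $g$. Hence

$$\|f^j\|+\|g^j\|\le C\lambda_j.\tag{A.6}$$

Set $Q_i^j=(f_i-f_i^j)(g_i-g_i^j)$, so that $|Q_i^j|\le a_i^jb_i^j$. Apply (A.2) and (A.6) to the identity $fg=Q^j+f^jg+fg^j-f^jg^j$ to obtain

$$|\langle f,g\rangle-\langle Q^j,1\rangle|\le C\lambda_j^2.\tag{A.7}$$

For $1\le k\le n$, choose $2^j\in[k,2k)$. Then (A.4) and (A.7) give

$$|\langle f,g\rangle|\le C\{\xi\delta\,\omega(k)+k\log^3n/n\}.$$

For $k>n$ this holds because $f$ and $g$ are bounded.

*Step 3: combining levels.* We show that $|\langle f,g\rangle|\le CW\log n$. We may assume $W<1$. Let $j_0$ be the first level with $\lambda_{j_0}^2>W$. Since $\lambda_0^2\le W$, we have $\lambda_{j_0}^2\le2W$. For $j\ge j_0$, define

$$A_j=\{i:a_i^j>\lambda_j\},\qquad B_j=\{i:b_i^j>\lambda_j\}.$$

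By (A.5), $A_j$ and $B_j$ are disjoint. Both decrease in $j$ and are empty at $j=J$. Let $T_i$ be the first $j\ge j_0$ with $i\notin A_j\cup B_j$. Then $|Q_i^{T_i}|\le W$ by (A.5), and

$$Q_i^{j_0}=Q_i^{T_i}+\sum_{j=j_0}^{J-1}1\{i\in A_j\cup B_j\}(Q_i^j-Q_i^{j+1}).\tag{A.8}$$

On $B_j$, (A.5) gives $a_i^j\le W/\lambda_j$. There we write

$$Q^j-Q^{j+1}=(f^{j+1}-f^j)g-(f-f^j)g^j+(f-f^{j+1})g^{j+1}.$$

The vector $1_{B_j}(f^{j+1}-f^j)$ is a realized basic test of level $j+1$, with norm at most $W/\lambda_j$. Use (A.2) for the first term and (A.6) for the other two:

$$|\langle Q^j-Q^{j+1},1_{B_j}\rangle|\le C\lambda_{j+1}\Big(\frac W{\lambda_j}+\frac1n\Big)+\frac W{\lambda_j}\big(\|g^j\|+\|g^{j+1}\|\big)\le CW.$$

Exchanging $f$ and $g$ gives the same bound on $A_j$. Summing in (A.8) and applying (A.7) at $j_0$ proves the claim. Together with Step 2, this gives $|\langle f,g\rangle|\le C\rho_n$.

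*Step 4: the expansion.* Let $\nu_i=D_i-(1-D_i)w_i$ and $\bar D=n^{-1}\sum_iD_i$. Expanding (3.5) gives

$$\bar D(\hat\tau^{JB}-\tau)=E[D_i]\,\bar\eta^e+\langle f,g\rangle+\frac1n\sum_i\zeta_i,$$

where

$$\zeta_i=\nu_ig_i+(1-D_i)(\Delta Y_i-m_i)f_i+(\pi_i-D_i)f_ig_i .$$

We have $E_{i-1}\zeta_i=0$ and $E_{i-1}\zeta_i^2\le C(f_i^2+g_i^2)$. By (A.3) and (A.6) at level zero, $\|f\|+\|g\|\le C(\xi+\delta+\lambda_0)$ on the event of Lemma 2.

Stop the martingale just before its predictable variance exceeds $Cn(\xi+\delta+\lambda_0)^2$. For large $C$ it is not stopped on that event, so Chebyshev's inequality yields

$$n^{-1}\sum_i\zeta_i=O_p\{(\xi+\delta+\lambda_0)n^{-1/2}\}.$$

Finally, $\bar D^{-1}=O_p(1)$ and $(E[D_i]/\bar D-1)\bar\eta^e=O_p(n^{-1})$, while $\lambda_0n^{-1/2}+n^{-1}\le C\rho_n$. All these bounds are uniform, which proves (3.6). ∎

### A6. Proof of Corollary 1

Let $u_n$ be the conditional mean of $u$ given the cell, set to zero on null cells. By martingale convergence, $u_n\to u$ in $L^2$. Use the code covering $(u_n,r)$ at the level with $\log n\le2^j<2\log n$. Then $\omega(2^j)=0$, so $a_i^jb_i^j\le C/n$. Also $\lambda_j=o(\xi\wedge\delta)$.

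We still have $m_i\in H_i^j$. The value $w_i$ is within $z_i=C\xi|u(X_i)-u_n(X_i)|$ of $I_i^j$, and $\|z\|=o_p(\xi)$. Thus $f_if_i^j\ge(f_i^j)^2-z_i|f_i^j|$. Step 2 above now gives

$$\|f^j\|\le C(\lambda_j+\|z\|),\qquad\|g^j\|\le C\lambda_j,\qquad|Q_i^j|\le(a_i^j+z_i)b_i^j.$$

The identity preceding (A.7) then gives

$$|\langle f,g\rangle|\le C\{\lambda_j^2+(\lambda_j+\delta)\|z\|\}=o_p(\xi\delta).$$

Since $\|f\|+\|g\|=O_p(\xi+\delta)$, the other remainder terms in Step 4 are $O_p\{(\xi+\delta)n^{-1/2}\}=o_p(\xi\delta)$. ∎

### A7. Proof of Theorem 3

*Part 1.* Choose $s,t$ with $V(s,t)>n^3$ and $st\ge\omega(n^3)/2$. The hypothesis implies $s,t\ge n^{-1/2}$. Take $n^3$ mutually shattered points.

We first pass to a subset on which the classes realize nearly exact values, using the counting method of Alon et al. (1997). Suppose $\mathcal U$ $s$-shatters $k$ points, where $n^2\le k\le n^3$. Round the $2^k$ shattering functions to the grid $n^{-3}\mathbb Z$. Any two rounded functions differ by at least $s$ at some point.

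A *triple* consists of a point and two grid values at least $s$ apart. There are at most $L=n^3(2n^3+1)^2$ triples. A family *realizes* a collection of triples at distinct points if every combination of their values occurs in the family.

We claim that any subfamily of $(2L)^q$ rounded functions realizes at least $2^q$ collections. For $q=0$, it realizes the empty collection. For $q\ge1$, split it into pairs. Some triple gives the values of at least $(2L)^{q-1}$ pairs at one point. This yields two subfamilies of that size, each constant at the point.

By induction, each subfamily realizes at least $2^{q-1}$ collections, none involving that point. A collection realized by both can be extended by the triple. The whole family therefore realizes at least the sum of the two counts, which proves the claim.

Take $q=\lfloor k/\log_2(2L)\rfloor$. At most $(1+L)^l$ collections have size at most $l$. So some realized collection has size at least $ck/\log^2n$.

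Apply this first to $\mathcal U$, and then to $\mathcal R$ on the resulting subset. We obtain $K\ge cn^3/\log^4n$ points $x_l$ and values $u_l^\pm,r_l^\pm$ with

$$u_l^+-u_l^-\ge s,\qquad r_l^+-r_l^-\ge t.$$

Every choice among these values is attained within $n^{-3}$ by members of the classes. Replacing such members by the exact values changes the law of the sample by $O(n^{-2})$ in total variation, and changes $\tau$ by $O(n^{-3})$. We may therefore use the exact values.

Let $X$ be uniform on the $K$ points. Put

$$\pi_l^\pm=\tfrac12e^{\xi u_l^\pm},\qquad w_l^\pm=\frac{\pi_l^\pm}{1-\pi_l^\pm},\qquad m_l^\pm=\delta r_l^\pm,\qquad Z_l=2+w_l^++w_l^-.$$

Draw independent signs with $\Pr(\sigma_l=\pm)=(1+w_l^\pm)/Z_l$. Under both of two priors, set $\pi(x_l)=\pi_l^{\sigma_l}$. Set $m(x_l)=m_l^{\sigma_l}$ under the first prior and $m(x_l)=m_l^{-\sigma_l}$ under the second.

Since $\Pr(\sigma_l=\pm)(1-\pi_l^\pm)=1/Z_l$, both priors give

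$$\Pr(D=0,\Delta Y=y\mid X=x_l)=\frac{2+y(m_l^++m_l^-)}{2Z_l}.$$

The two mixture laws of the sample thus agree unless a covariate value repeats. That event has probability at most $n^2/K\to0$.

The prior means of $\pi(x_l)$ agree, while those of $\pi(x_l)m(x_l)$ differ by

$$\frac{(w_l^+-w_l^-)(m_l^+-m_l^-)}{Z_l}\ge c\,\xi\delta st .$$

By (A.1) and Chebyshev's inequality, $\tau$ lies within $O_p(K^{-1/2})$ of a constant under each prior. The two constants differ by at least $c\,\xi\delta st$, and $K^{-1/2}=o(\xi\delta st)$. So under one of the priors, any estimator errs by at least a quarter of this gap with probability at least $1/2-o(1)$.

*Part 2.* Choose $(s,t)$ attaining at least half the supremum defining $\Omega_n$. Put $k=V(s,t)\wedge n\ge1$ and

$$a=\tfrac14\big(\xi s\wedge\sqrt{k/n}\big),\qquad b=\tfrac14\big(\delta t\wedge\sqrt{k/n}\big).$$

Then $ab\ge\Omega_n/32$.

Let $X$ be uniform on $2^k$ points, identified with $\{\pm1\}^k$. The $2^k-1$ nonempty products of coordinates, denoted $\chi$, are orthonormal and have mean zero. Let $P_0$ have $\pi=1/2$ and $m=0$. Let $P_\chi$ have

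$$\pi=\frac{1+a\chi}2,\qquad m=\frac{b\chi}{1-a\chi}.$$

Take $\mathcal U$ to consist of $0$ and the functions $\xi^{-1}\log(1+a\chi)$. Take $\mathcal R$ to consist of $0$ and the functions $\delta^{-1}b\chi/(1-a\chi)$. Each class has $2^k$ members, bounded by $s$ and $t$ respectively. Their mutual dimension at $(s',t')$ is therefore at most $k$ if $s'\le s$ and $t'\le t$, and zero otherwise. By monotonicity it is at most $V$.

The likelihood ratio of $P_\chi$ to $P_0$ is $1+\chi\{a(2D-1)+b(1-D)\Delta Y\}$. By orthogonality, the chi-squared divergence of the uniform mixture of the $P_\chi^n$ from $P_0^n$ equals

$$\frac{(1+a^2+b^2/2)^n-1}{2^k-1}\le\frac{e^{k/8}-1}{2^k-1}\le\frac14 .$$

Their total variation distance is thus at most $1/4$.

By (A.1), $\tau_0=0$ and $\tau_\chi=-2ab/(1-a^2)$. Let $T_0$ and $T_\chi$ denote $\tau+\bar\eta^e$ computed with the parameters of $P_0$ and $P_\chi$. The influence function at $P_0$ is $-2(1-D)\Delta Y$, which also has mean zero under $P_\chi$. It differs from the influence function at $P_\chi$ by at most $C(a+b)$.

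Under $P_\chi$, therefore, $T_\chi-T_0$ has mean $\tau_\chi$ and standard deviation at most $C(a+b)n^{-1/2}$. If the constant in the hypothesis on $\Omega_n$ is large enough, $P_\chi(|T_\chi-T_0|\ge ab)\ge3/4$.

Suppose $P_0(|\hat\tau-T_0|\ge ab/2)<1/4$. The total variation bound gives $P_\chi(|\hat\tau-T_0|<ab/2)\ge1/2$ for some $\chi$. For that $\chi$, $P_\chi(|\hat\tau-T_\chi|\ge ab/2)\ge1/4$. ∎

### A8. Proof of Theorem 4

*Part 1.* If $k\ge V(z,z)$, then $V(s,t)>k$ forces $s\wedge t<z$, so $\omega(k)\le z$. Finiteness at all scales therefore gives $\omega(k)\to0$. Theorem 2 with $k=\log n$ then gives error $o_p(\xi\delta)$.

If $V(s,t)=\infty$ for some $s,t$, then $\omega(n^3)\ge st$ for all $n$. Theorem 3, part 1, rules out a uniform error $o_p(\xi\delta)$.

*Part 2.* By (3.1), a polynomial bound on $V$ is equivalent to polynomial decay of $\omega$. Given such decay, Theorem 2 with $k=n^{1/4}$ gives a polynomial gain.

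Conversely, suppose some estimator has uniform error $O_p(\xi\delta n^{-\kappa'})$. Theorem 3, part 1, then implies

$$\omega(n^3)\le C(n^{-\kappa'}+n^{\kappa-1/2})$$

for all large $n$. Since $\omega$ is nonincreasing, it decays polynomially. ∎
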